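# Short proofs of the graphical criteria for selecting conditional instrumental sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henckel, Buttenschön and Maathuis gave a graphical criterion that orders the asymptotic variances of two-stage least squares estimators in linear structural equation models with correlated, possibly non-Gaussian errors. We give a short, self-contained proof of this criterion and of the variance formula behind it. The proof rests on one observation: deleting the edges out of the conditioning set changes no regression residual, and under m-separation it splits the relevant variables into two independent groups. Only second moments are needed. The same tools prove their graphical optimality theorem and a corrected form of their characterization of valid sets. The correction is that their graphical conditions characterize the instrumental moment condition, which is stronger than consistency when there are several instruments.

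## 1 Introduction

When an exposure $X$ and an outcome $Y$ share unobserved causes, the total effect of $X$ on $Y$ can often still be estimated by two-stage least squares. This requires a set $Z$ of instruments and a set $W$ of conditioning variables. A known causal graph may admit many valid tuples $(Z,W)$ (Brito and Pearl, 2002), and the resulting estimators can differ greatly in precision.

Kuroki and Cai (2004) compared single instruments for a fixed $W$, and Vansteelandt and Didelez (2018) studied conditioning on variables independent of $Z$. Henckel, Buttenschön and Maathuis (2024), henceforth HBM, let both sets vary. Their central result is a comparison criterion (Theorem 4.2 in the arXiv version, whose numbering we cite). It depends on a characterization of valid tuples (Theorem 3.2) and a variance formula (Theorem 4.1), and it leads to a graphically optimal tuple (Theorem 4.15). Wienöbst et al. (2025) give algorithms for checking validity and finding this tuple. We know of no proof of the four theorems other than the original one.

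Most of the work behind the criterion lies in the variance formula. With non-Gaussian errors, one must show that two residuals are independent and not merely uncorrelated. Following Henckel et al. (2022), HBM expand both residuals in the errors, use an enlarged model to determine which coefficients cancel, and join paths case by case. The formula takes six lemmas (C.2–C.7) together with several external results, and the criterion takes three more.

In this paper we delete the edges out of $W$ before regressing, after which there is no cancellation to track. The whole proof of the comparison criterion consists of Sections A.1, C.1 and C.2. It assumes no result on graphical models, not even the global Markov property. It also removes HBM's restriction that $Y$ be the only proper descendant of $X$. We then prove the optimality theorem with a model consisting of one path and one edge, and we prove the corrected characterization of validity.

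Several ingredients have precedents. Deleting the edges out of the conditioning set is part of a known test for d-separation (Darwiche, 2009, Chapter 4). Zhao (2024) cuts open walks at their colliders, as we do, in reproving the Gaussian Markov property (Koster, 1999). Zhang et al. (2018) relate conditional independence to independent residuals in linear non-Gaussian models. Exhibiting a dependence by a model supported on one connecting path goes back to Geiger and Pearl (1988). The order of the three inequalities in Section C.2, and the two separation statements and case distinction in Section C.3, follow HBM.

All proofs are in the Appendix.

## 2 Preliminaries

*Linear structural equation model:* Let $\mathcal G$ be an acyclic directed mixed graph with node set $V$. A *model* for $\mathcal G$ is a system
$$V_i\leftarrow\sum_j\alpha_{ij}V_j+\epsilon_i,$$
where $\alpha_{ij}=0$ unless $V_j\to V_i$ is an edge. The errors have mean zero and a positive definite covariance matrix $\Omega$. The error vectors of two disjoint node sets are independent if no bidirected edge joins the sets. Parameters may vanish, so a model for a subgraph is also a model for $\mathcal G$.

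*m-separation:* An interior node of a walk is a *collider* if both adjacent edges have an arrowhead at it. A walk is *open given $W$* if its colliders are in $W$ and its other interior nodes are not. We write $S\perp_{\mathcal G}T\mid W$ if the three sets are disjoint and no walk from $S$ to $T$ is open given $W$. This is the walk form of the definition in HBM, Section A.2.

*Total effects and forbidden nodes:* A *causal path* is a directed path from $X$ to $Y$. The total effect $\tau$ is the sum, over causal paths, of the products of their coefficients. Put $\tilde Y=Y-\tau X$. The *forbidden nodes* are $X$, the other nodes of causal paths, and the descendants of those other nodes. The graph $\tilde{\mathcal G}$ is obtained by deleting the first edge of every causal path. In a tuple $(Z,W)$, the sets are disjoint and contain neither $X$ nor $Y$.

*Residuals:* We write $\delta_{s.w}$ for the population least squares residual of $S$ on $W$, and $\Sigma_{st.w}=E(\delta_{s.w}\delta_{t.w}^\top)$, with $\sigma$ in the scalar case. Define
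$$r(W)=\sigma_{\tilde y\tilde y.w},\qquad v(W)=\sigma_{xx.w},\qquad s(Z,W)=v(W)-v(Z\cup W).$$
Both $r$ and $v$ are non-increasing set functions. The *strength* $s(Z,W)$ is the variance of the linear projection of $X$ on $\delta_{z.w}$, and we also use it for overlapping sets. For disjoint sets,
$$s(Z,W)=\beta\Sigma_{zz.w}\beta^\top,\qquad\beta=\Sigma_{xz.w}\Sigma_{zz.w}^{-1},$$
so $s(Z,W)>0$ if and only if $\Sigma_{xz.w}\ne0$.

*Two-stage least squares estimator:* Given $n$ independent observations, regress $X$ on $(Z,W)$, and then regress $Y$ on the fitted values and $W$. The coefficient of the fitted values is $\hat\tau^{z.w}$. Let $\hat E$ denote a sample mean, and let hats denote sample versions generally. Partialling out $W$ gives, with probability tending to one,
$$\hat\tau^{z.w}-\tau=\frac{\hat\beta\,\hat\Sigma_{z\tilde y.w}}{\hat s(Z,W)}.\tag{1}$$
We write $a.var(\hat\tau^{z.w})$ for the variance of the limiting distribution of $n^{1/2}(\hat\tau^{z.w}-\tau)$, and take it to be infinite if $s(Z,W)=0$.

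## 3 Validity of conditional instrumental sets

**Definition 3.1.** A tuple $(Z,W)$ is *linearly valid* if

- (i) $Z\cup W$ contains no forbidden node,
- (ii) $Z\not\perp_{\mathcal G}X\mid W$, and
- (iii) $Z\perp_{\tilde{\mathcal G}}Y\mid W$.

**Theorem 3.2.** *A tuple $(Z,W)$ is linearly valid if and only if some model has $\Sigma_{xz.w}\neq0$ and every such model has $\Sigma_{z\tilde y.w}=0$.*

Conditions (i)–(iii) are the ones HBM use in their proofs and examples, but their formal definition is different. Call a tuple *consistent* if some model has $\Sigma_{xz.w}\ne0$ and $\hat\tau^{z.w}\to\tau$ in probability in every such model. HBM define validity as consistency and state that it is equivalent to (i)–(iii).

By (1), consistency requires only the scalar equation $\beta\Sigma_{z\tilde y.w}=0$. Theorem 3.2 therefore shows that linearly valid tuples are consistent, and that the converse holds for a single instrument. For several instruments the converse fails.

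**Example 3.3** (Consistent but not valid). Take the graph $A\to X\to Y\leftarrow B$ with $X\leftrightarrow Y$. The tuple $(\{A,B\},\emptyset)$ violates (iii). It is nevertheless consistent, because $B$ has first-stage coefficient zero and $A$ is independent of $\tilde Y$.

Now let the errors be Gaussian, with all directed coefficients and error variances equal to one. By Proposition D.1, this tuple has asymptotic variance $3$, whereas $(A,\emptyset)$ has asymptotic variance $2$. Yet $r/s=2$ for both, and the conditions of Theorem 4.2 below are vacuous when $(A,\emptyset)$ is the first tuple.

Thus the variance formula and the comparison criterion are false if "valid" is read as merely consistent. Definition 3.1 is the reading they require: Appendix D shows that a consistent tuple obeys the variance formula in all models exactly when it is linearly valid. The optimality theorem holds under both readings.

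## 4 Efficiency of linearly valid conditional instrumental sets

### 4.1 Asymptotic variance formula

**Theorem 4.1.** *Let $(Z,W)$ be linearly valid. In every model with $\Sigma_{xz.w}\ne0$, the sequence $n^{1/2}(\hat\tau^{z.w}-\tau)$ has a centred normal limit with variance*
$$a.var(\hat\tau^{z.w})=\frac{r(W)}{s(Z,W)}=\frac{\sigma_{\tilde y\tilde y.w}}{\sigma_{xx.w}-\sigma_{xx.zw}}.$$

### 4.2 Comparing two conditional instrumental sets

The following is the main theorem.

**Theorem 4.2.** *Let $(Z_1,W_1)$ and $(Z_2,W_2)$ be linearly valid, and put $W_{1\setminus2}=W_1\setminus W_2$ and $W_{2\setminus1}=W_2\setminus W_1$. Assume:*

- *(a) $W_{1\setminus2}\perp_{\tilde{\mathcal G}}Y\mid W_2$;*
- *(b) either (i) $W_{1\setminus2}\perp_{\mathcal G}Z_2\mid W_2$, or (ii) $W_{1\setminus2}\setminus Z_2\perp_{\mathcal G}X\mid Z_2\cup W_2$;*
- *(c) either (i) $W_{2\setminus1}\setminus Z_1\perp_{\mathcal G}Z_1\mid W_1$ and $W_{2\setminus1}\cap Z_1\perp_{\mathcal G}X\mid W_1\cup(W_{2\setminus1}\setminus Z_1)$, or (ii) $W_{2\setminus1}\perp_{\mathcal G}X\mid W_1$;*
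- *(d) $Z_1\setminus(Z_2\cup W_{2\setminus1})\perp_{\mathcal G}X\mid Z_2\cup W_1\cup W_{2\setminus1}$.*

*Then every model with $\Sigma_{xz_1.w_1}\neq0$ has $\Sigma_{xz_2.w_2}\neq0$ and*
$$a.var(\hat\tau^{z_2.w_2})\le a.var(\hat\tau^{z_1.w_1}).$$

### 4.3 A graphically optimal conditional instrumental set

**Definition 4.3.** A linearly valid tuple is *graphically optimal* if no linearly valid tuple dominates it. Here $(Z',W')$ *dominates* $(Z,W)$ if $a.var(\hat\tau^{z'.w'})\le a.var(\hat\tau^{z.w})$ in all models with $\Sigma_{xz.w}\ne0$, with strict inequality in at least one.

Let $D_y$ consist of $Y$ and the nodes joined to it by a bidirected path that does not contain $X$. Define $D_x$ in the same way with $X$ and $Y$ exchanged. Writing $\mathrm{pa}$ for parents, HBM's tuple is
$$W^o=\{D_y\cup\mathrm{pa}(D_y)\}\setminus\{X,Y\},\qquad Z^o=\{D_x\cup\mathrm{pa}(D_x)\}\setminus(\{X,Y\}\cup W^o).$$

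**Theorem 4.4.** *Suppose that $Y$ is the only proper descendant of $X$. If $Z^o\neq\emptyset$, then $(Z^o,W^o)$ is linearly valid. If some $A\in Z^o$ has an edge $A\to X$ or $A\leftrightarrow X$, then $(Z^o,W^o)$ is graphically optimal.*

## 5 Discussion

The proof shows why the homoskedastic variance formula survives non-Gaussian errors. In a linear model, m-separation makes least squares residuals independent, whatever the error distribution. This fact, Lemma A.1, does not involve instruments, so it may be useful for other estimators whose leading term is a product of two residuals. We have not given a graphical description of the larger class of consistent tuples.

## A Preparatory results

### A.1 Separation gives independent residuals

Fix $W$, and let $\mathcal G_W$ be $\mathcal G$ without the directed edges out of $W$. A *link* is a collider-free walk in $\mathcal G_W$. A *chain* is a sequence of nodes $N_0,\dots,N_k$ in which consecutive nodes are joined by a link and $N_1,\dots,N_{k-1}\in W$.

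A link has no interior node in $W$, and it has an arrowhead at any end that lies in $W$. So joining the links of a chain gives an open walk. Conversely, cutting an open walk with ends outside $W$ at its colliders gives a chain. Hence, for disjoint sets, $S\perp_{\mathcal G}T\mid W$ if and only if there is no chain from $S$ to $T$.

Now run the model on $\mathcal G_W$ with the same errors:
$$\bar V_i=\sum_{j:\,V_j\notin W}\alpha_{ij}\bar V_j+\epsilon_i .$$

**Lemma A.1.**

*(a) The vectors $\bar W$ and $W$ have the same linear span. For every node set $S$, the residual of $\bar S$ on $\bar W$ is $\delta_{s.w}$.*

*(b) If $S\perp_{\mathcal G}T\mid W$, there is a partition $W=W'\cup W''$ such that $(\delta_{s.w},\bar W')$ is independent of $(\delta_{t.w},\bar W'')$. In particular, $\Sigma_{st.w}=0$ and $\delta_{s.wt}=\delta_{s.w}$.*

*Proof.* (a) We have
$$V_i-\bar V_i=\sum_{V_j\in W}\alpha_{ij}V_j+\sum_{V_j\notin W}\alpha_{ij}(V_j-\bar V_j).$$
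By induction along a topological order, $V_i-\bar V_i$ is a linear combination of members of $W$ that precede $V_i$. So $\bar W$ is a unit triangular transformation of $W$, and $S-\bar S$ lies in their common span.

(b) Let $W'$ be the set of nodes of $W$ reached by a chain from $S$, and let $W''=W\setminus W'$. No link joins $S\cup W'$ to $T\cup W''$. Consider the ancestors of these two sets in $\mathcal G_W$, counting each node as its own ancestor. A common ancestor would give a link, and so would a bidirected edge between the two ancestor sets. Their error vectors are therefore independent. Each $\bar V_i$ is a function of the errors of its ancestors in $\mathcal G_W$, so $(\bar S,\bar W')$ is independent of $(\bar T,\bar W'')$.

It follows that the residual of $\bar S$ on $\bar W'$ is also uncorrelated with $\bar W''$. By (a), it equals $\delta_{s.w}$. Likewise, $\delta_{t.w}$ is the residual of $\bar T$ on $\bar W''$. ∎

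**Lemma A.2.** *Setting the coefficients of the edges missing from $\tilde{\mathcal G}$ to zero turns $Y$ into $\tilde Y$ and changes no non-forbidden variable.*

*Proof.* Each variable is the sum, over directed paths ending at it, of the product of the path's coefficients and the error at its start. A path that uses a deleted edge ends at a forbidden node. The paths to $Y$ that use one are exactly those containing $X$, and they contribute $\tau X$. ∎

### A.2 Connection gives a nonzero covariance

This subsection is needed only for Theorems 3.2 and 4.4 and Appendix D.

**Lemma A.3.** *If $S,T,W$ are disjoint and $S\not\perp_{\mathcal G}T\mid W$, then some Gaussian model has $\Sigma_{st.w}\ne0$.*

*Proof.* Take a shortest chain $N_0,\dots,N_k$ from $S$ to $T$, and choose one link for each consecutive pair. Set the error variances to $1$, the parameters of the edges on these links to $1/|V|$, and all other parameters to zero. Then $\Omega$ is strictly diagonally dominant, hence positive definite. The nodes of $W$ outside the chain are isolated and can be dropped from the regression.

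Since the chain is shortest, the covariance matrix of $(\bar N_0,\dots,\bar N_k)$ is tridiagonal. Its entries next to the diagonal are positive, because each link contributes a positive term and no parameter is negative. The $(0,k)$ entry of its inverse is, up to sign, the product of the $k$ superdiagonal entries divided by the determinant, so it is nonzero. Hence $\bar N_0$ and $\bar N_k$ have nonzero partial covariance given $\bar N_1,\dots,\bar N_{k-1}$. Apply Lemma A.1(a). ∎

*Genericity:* The free parameters $(\alpha_{ij},\Omega)$ range over an open convex set, and each point is realized by a Gaussian model. Partial covariances are rational functions without poles on this set. One that is nonzero somewhere is therefore nonzero on a dense open subset.

## B Proof for Section 3

*Proof of Theorem 3.2.* Let $(Z,W)$ be linearly valid. By (ii) and Lemma A.3, some model has $\Sigma_{xz.w}\ne0$. By (i), (iii) and Lemmas A.2 and A.1(b), every model has $\Sigma_{z\tilde y.w}=0$.

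Conversely, assume the two moment conditions. By genericity and continuity,
$$\Sigma_{zy.w}=\tau\,\Sigma_{zx.w}\tag{2}$$
in all models. Lemma A.1(b) gives (ii). Every model for $\tilde{\mathcal G}$ has $\tau=0$, so (2) and Lemma A.3 give (iii). It remains to prove (i).

By Lemma A.1(a), neither covariance in (2) depends on the coefficients of edges out of $W$. Since $\Sigma_{zx.w}\ne0$ on an open set, the polynomial $\tau$ does not depend on them either. Distinct causal paths contribute distinct monomials to $\tau$, so no causal path meets $W$.

Suppose that (i) fails. Choose a causal path $p$ and a directed path $q$ from a node $M\ne X$ of $p$ to a node $F\in Z\cup W$, with $q$ as short as possible. Then $q$ meets $p$ only at $M$ and meets $Z\cup W$ only at $F$. The walk from $F$ back along $q$ and then along $p$ to $Y$ is open in $\tilde{\mathcal G}$, so (iii) forces $F\in W$. In particular, $q$ has positive length, and by minimality $p$ avoids $Z$. Let $K$ be the set of nodes of $p$ and $q$ other than $X$.

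Take an open walk from $Z$ to $X$ that visits $X$ only at its end. This walk avoids $K$. Otherwise, stop it at its first node in $K$. If that node is on $p$, continue along $p$ to $Y$. If not, continue down $q$ to $F$, back up to $M$, and along $p$ to $Y$. Either continuation gives an open walk in $\tilde{\mathcal G}$, contrary to (iii).

Put $W_0=W\setminus\{F\}$. Lemma A.3, applied to the graph without the edges at $K$, gives a Gaussian model in which the nodes of $K$ are isolated and $\Sigma_{zx.w_0}\neq0$. Now give the edges of $p$ and $q$ coefficient one. Then $Y=X+\tilde Y$ and $F=X+\eta$, where $\tilde Y$ and $\eta$ are sums of errors in $K$ that both include the error of $M$. They are positively correlated and jointly independent of $(X,Z,W_0)$. Therefore
$$\Sigma_{z\tilde y.w}=\Sigma_{z\tilde y.w_0}-\frac{\Sigma_{zf.w_0}\,\sigma_{f\tilde y.w_0}}{\sigma_{ff.w_0}}=-\frac{\Sigma_{zx.w_0}\,\mathrm{cov}(\eta,\tilde Y)}{\sigma_{ff.w_0}}\ne0,$$
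which contradicts (2). ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Put $U=\delta_{z.w}$ and $e=\delta_{\tilde y.w}$. Apply Lemma A.1(b) to the model for $\tilde{\mathcal G}$ in Lemma A.2. By Conditions (i) and (iii), $(U,\bar W')$ is independent of $(e,\bar W'')$.

A sample partial covariance given $W$ is unchanged by subtracting linear functions of $W$ from its arguments, or by replacing $W$ with $\bar W$. Thus
$$\hat\Sigma_{z\tilde y.w}=\hat E(Ue)-\hat E(U\bar W^\top)\,\{\hat E(\bar W\bar W^\top)\}^{-1}\,\hat E(\bar We).$$
The two outer factors in the last term have mean zero, so they are $o_p(1)$ by the law of large numbers. A product of two variables from different independent groups has mean zero and finite variance, so its sample mean is $O_p(n^{-1/2})$. In blocks corresponding to $(\bar W',\bar W'')$, and after block inversion, the last term is therefore
$$\begin{pmatrix}o_p(1)&O_p(n^{-1/2})\end{pmatrix}\begin{pmatrix}O_p(1)&O_p(n^{-1/2})\\O_p(n^{-1/2})&O_p(1)\end{pmatrix}\begin{pmatrix}O_p(n^{-1/2})\\o_p(1)\end{pmatrix}=o_p(n^{-1/2}).$$
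Also $\hat\beta\to\beta$ and $\hat s(Z,W)\to s(Z,W)>0$ in probability. So (1) gives
$$n^{1/2}(\hat\tau^{z.w}-\tau)=\frac{n^{1/2}\hat E(\beta U\,e)}{s(Z,W)}+o_p(1).$$
The factors $\beta U$ and $e$ are independent and centred, with variances $s(Z,W)$ and $r(W)$. The central limit theorem completes the proof. ∎

### C.2 Proof of Theorem 4.2

By Lemma A.1(b), adding a separated set to a regression leaves the residual unchanged. Applied to the residuals of $X$ and of $Z$, this gives
$$B\perp_{\mathcal G}X\mid S\ \Longrightarrow\ v(S\cup B)=v(S),\tag{3}$$
$$B\perp_{\mathcal G}Z\mid S\ \Longrightarrow\ s(Z,S\cup B)=s(Z,S).\tag{4}$$
Put $W=W_1\cup W_2$. Applied to $\tilde Y$ through Lemma A.2, the same fact and (a) give $r(W_2)=r(W)\le r(W_1)$. By Theorem 4.1, it now suffices to show that
$$s(Z_1,W_1)\le s(Z_1,W)\le s(Z_2,W)\le s(Z_2,W_2).$$

*First inequality.* Under (c)(i), adding $W_{2\setminus1}\setminus Z_1$ to the conditioning set preserves the strength by (4). Adding $W_{2\setminus1}\cap Z_1$ afterwards preserves it by (3). Under (c)(ii), we have $v(W)=v(W_1)$ by (3), while $v(Z_1\cup W)\le v(Z_1\cup W_1)$.

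*Second inequality.* By (d) and (3), $v(Z_2\cup W)=v(Z_1\cup Z_2\cup W)\le v(Z_1\cup W)$.

*Third inequality.* Under (b)(i), equality holds by (4). Under (b)(ii), we have $v(Z_2\cup W)=v(Z_2\cup W_2)$ by (3), while $v(W)\le v(W_2)$. ∎

### C.3 Proof of Theorem 4.4

Let $C=V\setminus\{X,Y\}$, which is the set of non-forbidden nodes. We first show that
$$C\setminus W^o\perp_{\tilde{\mathcal G}}Y\mid W^o,\qquad C\setminus(Z^o\cup W^o)\perp_{\mathcal G}X\mid Z^o\cup W^o.\tag{5}$$
Suppose that a walk from $Y$ to $C\setminus W^o$ is open given $W^o$ in $\tilde{\mathcal G}$. Neither $X$ nor $Y$ has a child in $\tilde{\mathcal G}$, so neither is an interior node. Any node of $D_y\setminus\{Y\}$ on the walk lies in $W^o$ and must be a collider. The walk therefore follows bidirected edges within $D_y$ until it steps to a parent of a node of $D_y$. That parent is a non-collider in $W^o$, a contradiction. For the second statement, an open walk cannot pass through the childless node $Y$. It thus lies in $\tilde{\mathcal G}$, and the same argument applies to $D_x$.

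By (5) and Lemmas A.1 and A.2, every model satisfies
$$r(W^o)=r(C),\qquad s(Z^o,W^o)=v(W^o)-v(C).\tag{6}$$

*Validity.* Condition (i) is immediate, and (iii) follows from (5). Each node of $Z^o$ has a path to $X$ whose interior nodes are colliders in $Z^o\cup W^o$. A shortest such path from $Z^o$ has all its interior nodes in $W^o$, which gives (ii).

*Optimality.* Let $(Z,W)$ be linearly valid. If $W\supseteq W^o$, then (6) gives $r(W)\ge r(W^o)$ and $s(Z,W)\le s(Z^o,W^o)$. So $(Z,W)$ is never strictly better.

Suppose instead that $W^o\setminus W\ne\emptyset$. Each node of $W^o$ has a path to $Y$ whose interior nodes are colliders in $W^o$. Take a shortest such path from $W^o\setminus W$, and call its first node $B$. Its interior nodes lie in $W$, so it is open given $W$. By Lemma A.3, some Gaussian model using only this path has $\sigma_{by.w}\ne0$.

Add the edge between $A$ and $X$ with a small nonzero parameter. Neither node is on the path, so $(A,X)$ is independent of all other variables and $\tilde Y=Y$. By (6),
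$$r(W^o)\le r(W\cup\{B\})<r(W),\qquad s(Z,W)\le\sigma_{xx}-v(C)=s(Z^o,W^o),$$
and the last quantity is positive. Hence
$$r(W^o)\,s(Z,W)<r(W)\,s(Z^o,W^o).$$
This strict inequality persists in nearby Gaussian models, and by genericity one of them has $s(Z,W)>0$. In that model $(Z,W)$ is strictly worse by Theorem 4.1. So in neither case does it dominate $(Z^o,W^o)$. ∎

## D Additional results on consistent tuples

It is known that an estimator can remain consistent with an invalid instrument (e.g. Lee, 2014), and that a failed moment condition changes the asymptotic variance (Hall and Inoue, 2003). We need only the following special case.

**Proposition D.1.** *In a Gaussian model with $s=s(Z,W)>0$ and $\beta\Sigma_{z\tilde y.w}=0$,*
$$a.var(\hat\tau^{z.w})=\frac{r(W)}{s}+\frac{\sigma_{xx.zw}\{r(W)-r(Z\cup W)\}}{s^2}.$$

*Proof.* Put $U=\delta_{z.w}$ and $\gamma=\Sigma_{\tilde yz.w}\Sigma_{zz.w}^{-1}$. Each sample partial covariance is within $O_p(n^{-1})$ of the sample mean of the corresponding product of population residuals. By the delta method, the numerator $\hat\Sigma_{xz.w}\hat\Sigma_{zz.w}^{-1}\hat\Sigma_{z\tilde y.w}$ of (1) equals
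$$\hat E(\beta U\,\delta_{\tilde y.w}+\gamma U\,\delta_{x.zw})+o_p(n^{-1/2}).$$
The Gaussian variable $\beta U$ is uncorrelated with the other three factors, hence independent of them. Likewise, $\gamma U$ is independent of $\delta_{x.zw}$. The two products are therefore centred and uncorrelated, with variances $s\,r(W)$ and $\{r(W)-r(Z\cup W)\}\sigma_{xx.zw}$. ∎

**Corollary D.2.** *A consistent tuple that is not linearly valid violates the formula of Theorem 4.1 in some model. Theorem 4.4 remains true if all consistent tuples are admitted as competitors.*

*Proof.* Let $(Z,W)$ be consistent but not linearly valid. By Theorem 3.2 and genericity, a dense open set of Gaussian models has both $s(Z,W)>0$ and $\Sigma_{z\tilde y.w}\ne0$. On this set, Proposition D.1 gives $a.var(\hat\tau^{z.w})>r(W)/s(Z,W)$, which proves the first claim.

The optimality argument in Section C.3 compares the ratios $r/s$ using only that $s(Z,W)$ is not identically zero. In both of its cases, it gives a nonempty open set of Gaussian models on which both strengths are positive and $r(W)/s(Z,W)\ge a.var(\hat\tau^{z^o.w^o})$. This set meets the dense set above, and $(Z,W)$ is strictly worse on the intersection. ∎
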